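\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\mk}{MK}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\numberwithin{equation}{section}

\begin{document}
\title[Long cells in optimal transport partitions]{The sharp diameter exponent for random quadratic transport partitions of the two-sphere with rough densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{optimal transport, partitions of the sphere, random matching}
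\subjclass[2020]{49Q22, 60D05}

\begin{abstract}
Let $\mu$ be a probability measure on $\S^2$ whose density is bounded above and away from zero. Quadratic optimal transport onto $L$ independent samples of $\mu$ divides the sphere into cells of equal mass. An estimate of Kitagawa and Takatsu implies that the largest diameter of a cell has expectation $O((\log L/L)^{1/4})$. We show that the exponent $1/4$ is optimal in this class of measures. For each $\varepsilon>0$ we construct one such density, smooth away from two points, for which some cell has diameter at least $L^{-1/4-\varepsilon}$ with probability tending to one.
\end{abstract}
\maketitle

\section{Introduction}
This note concerns the diameter bounds of Kitagawa and Takatsu \cite{KT} for partitions obtained by optimal transport. We determine their best possible exponent for random sites on $\S^2$ and quadratic cost, when the measure is only assumed to be comparable to area. It turns out that a cell of mass $1/L$ can have length almost $L^{-1/4}$, although the sites are drawn from the very measure being partitioned.

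The sphere $\S^{n-1}$ can be divided into $L$ sets of equal area and diameter $O(L^{-1/(n-1)})$, see Feige and Schechtman \cite{FS} and Leopardi \cite{Le}. Gigante and Leopardi \cite{GL} reached the optimal order for every Ahlfors regular measure on a connected space; see also Voinov \cite{Vo}. Kitagawa and Takatsu instead transport the measure optimally onto $L$ given sites. Using an $L^\infty$ estimate of Jylh\"a and Rajala \cite{JR}, which goes back to Bouchitt\'e, Jimenez, and Rajesh \cite{BJR}, they bound the diameters of the cells by a power of the Monge--Kantorovich distance. They observe that the argument extends to Ahlfors regular measures \cite[Remark 2.2]{KT}, and suggest that their rate for random sites may be far from optimal \cite[Remark 1.7]{KT}.

For $\S^2$ and quadratic cost, the rate stated in \cite[Corollary 1.6]{KT} is $L^{-1/8}$. Inserting the matching rate of Ajtai, Koml\'os, and Tusn\'ady \cite{AKT} turns it into $(\log L/L)^{1/4}$, the order that also appears in the displacement bound of Ambrosio, Glaudo, and Trevisan \cite{AGT}. For uniform measure on a flat space, much finer control comes from the large-scale regularity theory of Goldman, Huesmann, and Otto \cite{GHO}, recently extended to other costs by Goldman, Koch, and Trevisan \cite{GKT}. We are not aware of an earlier lower bound that rules out the order $L^{-1/2+o(1)}$ for Ahlfors regular measures.

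We use the following notation. The geodesic distance on $\S^2$ is $d$, the normalized area is $\sigma$, and $\mk_2$ is the $2$-Monge--Kantorovich distance associated with $d$. For $\Lambda\geq1$, let $\mathcal A_\Lambda$ be the set of probability measures $\rho\sigma$ with $\Lambda^{-1}\leq\rho\leq\Lambda$. Their union over $\Lambda$ consists of all Ahlfors $2$-regular probability measures with support $\S^2$. For distinct sites $\omega_1,\ldots,\omega_L\in\S^2$ we put $\nu_{\vec\omega}:=L^{-1}\sum_l\delta_{\omega_l}$. Throughout, $c$ is either of the two quadratic costs in \cite{KT},
\[
c(x,y)=\tfrac12d(x,y)^2\qquad\text{or}\qquad c(x,y)=1-\cos d(x,y),
\]
the second being half the squared chordal distance. \emph{With high probability} means with probability tending to one as $L\to\infty$.

\begin{definition}
Let $\mu\in\mathcal A_\Lambda$. By Kantorovich duality there are $\psi_1,\ldots,\psi_L\in\R$, unique up to a common constant, such that each open set
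\[
D_l:=\{x\in\S^2\mid c(x,\omega_l)-\psi_l<c(x,\omega_k)-\psi_k\text{ for all }k\neq l\}
\]
has $\mu$-measure $1/L$. We call these sets the \emph{cells of $\mu$}. The \emph{optimal map} is given by $T:=\omega_l$ on $D_l$, and its \emph{potential} is $\phi:=\min_l(c(\cdot,\omega_l)-\psi_l)$.
\end{definition}
For $\mu=\sigma$ these are, up to null sets, the partitions of \cite[Theorems 1.2 and 1.3]{KT} with $n=3$ and $p=2$. Since the cells are open, changing them by null sets cannot decrease their diameters. The estimate of \cite{KT} reads
\begin{equation}\label{eq:KT}
\max_{1\leq l\leq L}\diam(D_l)\leq C_\Lambda\mk_2(\mu,\nu_{\vec\omega})^{1/2}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are $\Lambda\geq1$ and $\mu\in\mathcal A_\Lambda$, with density smooth away from two points, with the following property. If $\omega_1,\ldots,\omega_L$ are independent with law $\mu$, then with high probability the cells of $\mu$ satisfy
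\[
\max_{1\leq l\leq L}\diam(D_l)\geq L^{-\frac14-\varepsilon}.
\]
\end{theorem}
A part of the same construction applies to partitions of $\sigma$ itself, if the law of the sites is changed on a small set depending on $L$.

\begin{theorem}\label{thm:area}
For every $\varepsilon>0$ there are $\Lambda\geq1$ and measures $\mu_L\in\mathcal A_\Lambda$, equal to $\sigma$ outside sets of area $o(L^{-1/2})$, with the following property. If $\omega_1,\ldots,\omega_L$ are independent with law $\mu_L$, then with high probability the cells of $\sigma$ satisfy
\[
\max_{1\leq l\leq L}\diam(D_l)\geq L^{-\frac14-\varepsilon},\qquad\text{while}\qquad\mk_2(\sigma,\nu_{\vec\omega})\leq L^{-\frac12}\log L.
\]
In particular, the power $1/2$ in \eqref{eq:KT} cannot be raised even for $\mu=\sigma$.
\end{theorem}
Together with known upper bounds, Theorem~\ref{thm:main} identifies the exponent for the expected diameter.

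\begin{corollary}\label{cor}
Let $e_L(\mu)$ be the expectation of the largest diameter of a cell of $\mu$, for $L\geq2$ independent sites with law $\mu$. Then
\[
e_L(\mu)\leq C_\Lambda\left(\frac{\log L}{L}\right)^{1/4}\qquad\text{for all }\mu\in\mathcal A_\Lambda.
\]
For every $\beta>1/4$ there are $\Lambda$ and $\mu\in\mathcal A_\Lambda$ such that $L^\beta e_L(\mu)\to\infty$.
\end{corollary}

\begin{remark}
The measure in Theorem~\ref{thm:main} has equal mass partitions of diameter $O(L^{-1/2})$ by \cite{GL}. Moreover, with high probability every cap of radius $C_\Lambda(\log L/L)^{1/2}$ contains a site, so the ordinary Voronoi cells are short. The long cells are thus produced by the transport itself.

In our construction $\Lambda\to\infty$ as $\varepsilon\to0$. We make no claim about the true order when both $\mu$ and the law of the sites are $\sigma$, or about other dimensions and powers of the distance. What the theorem shows is that any exponent beyond $1/4$ must use more than Ahlfors regularity with unrestricted constants.
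\end{remark}

\begin{remark}
The proof has three ingredients. First, a density depending only on longitude amplifies sampling noise of size $L^{-1/2}$ into a displacement of size almost $L^{-1/4}$ near a pole. This rests on singular solutions of elliptic equations of the kind found by Meyers \cite{Me} and Piccinini and Spagnolo \cite{PS}.

Second, we insert near the pole self-affine patterns that are smaller than this displacement. The sites in a pattern then receive their mass from a region of constant density, and this forces a long cell. The pattern is inspired by Wang's self-affine solutions of the Monge--Amp\`ere equation \cite{Wa}. Here the surrounding configuration is random, so we need a pattern that acts on every nearly monotone map, rather than on one special solution.

Third, we connect the two scales by a harmonic approximation. It uses Minty's parametrization \cite{Mi}, which linearizes the planar Monge--Amp\`ere equation as in Nitsche's proof of Bernstein's theorem \cite{Ni}.
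\end{remark}

\section{Monotone maps in the plane}
We write $|E|$ for the Lebesgue measure of $E\subset\R^2$, and $B_R$ for the open disc of radius $R$ about the origin. For small $a,b>0$ let
\[
Q:=[-1,1]^2,\qquad Q':=[-a/2,a/2]\times[b,2b],\qquad E_\pm:=(\pm a,0)+B_{b^2},
\]
and let $E_0:=Q\setminus(E_+\cup E_-)$. The first lemma says that two heavy spots $E_\pm$ squeeze the preimage of the flat box $Q'$ into a thin upright box.

\begin{lemma}\label{lem:step}
Let $A\geq1$, $K:=50A$, and $a:=1/(16AK^2)$. Let $b>0$ be sufficiently small in terms of $A$. Suppose $T$ is a measurable map into $\R^2$, defined on a subset of full measure of a convex set $\Omega\subset\R^2$, such that
\begin{enumerate}
\item[(a)] $\langle x-x',Tx-Tx'\rangle\geq-b^2|x-x'||Tx-Tx'|$ for all $x,x'$;
\item[(b)] $T^{-1}(Q)$ has diameter at most $K$, and its $1$-neighborhood lies in $\Omega$;
\item[(c)] $|T^{-1}(E_\pm)|\geq1/A$ and $|T^{-1}(E_0)|\leq Aab$.
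\end{enumerate}
Then $T^{-1}(Q')$ lies in a translate of $[0,24Ab]\times[0,4Aa]$.
\end{lemma}
\begin{proof}
Implied constants depend only on $A$. Put $P_\pm:=T^{-1}(E_\pm)$ and $P':=T^{-1}(Q')$, which we may assume nonempty. Put also $s:=1/(4AK)$, so that $a=s/(4K)$.

Suppose $z$ is within distance $1$ of the convex hull of $T^{-1}(Q)$ and $Tz\notin Q$. Dividing (a) by $|Tz|\geq1$, we see that the unit vector $e:=Tz/|Tz|$ satisfies
\begin{equation}\label{eq:out}
\langle q-z,e\rangle\leq|\langle q-z,Tq\rangle|+O(b^2)\qquad\text{for all }q\in T^{-1}(Q).
\end{equation}

We begin by showing that $P_+$ and $P_-$ almost touch. By (a), after a horizontal translation of the domain,
\begin{equation}\label{eq:sep}
\pm p_1\geq-O(b^2)\qquad\text{for }p\in P_\pm.
\end{equation}
The inradius of a planar convex set is at least its area divided by its perimeter. Hence the convex hulls of $P_+$ and of $P_-$ each contain a closed disc of radius $s$, and by \eqref{eq:sep} the centers lie on opposite sides of the vertical axis. After a vertical translation, the convex hull of $P_+\cup P_-$ therefore contains $\overline{B_s}$.

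For $z\in B_{s/2}$ and a unit vector $e$, there is then $q\in P_+\cup P_-$ with $\langle q-z,e\rangle\geq s/2$, whereas $|\langle q-z,Tq\rangle|\leq s/4+O(b^2)$. Thus \eqref{eq:out} fails, and $T$ maps $B_{s/2}$ into $Q$.

Consider the rectangles
\[
R_\pm(t):=\{z\mid b\leq\pm z_1\leq3Ab,\ t-a\leq z_2\leq t\}.
\]
They have area greater than $Aab$, and $R_\pm(t)$ misses $P_\mp$ by \eqref{eq:sep}. By (c),
\begin{equation}\label{eq:hit}
R_\pm(t)\text{ meets }P_\pm\text{ whenever }T\text{ maps }R_\pm(t)\text{ into }Q.
\end{equation}
This applies to $t=0$ and $t=-s/4$. In the same way there are points $q^\pm\in P_\pm\cap B_{s/2}$ with $\pm q^\pm_1\geq s/4$.

Next let $x\in P'$ and $y:=Tx$. For every $p\in P_\pm$, condition (a) gives
\begin{equation}\label{eq:wedge}
\pm(x_1-p_1)\leq\lambda_\pm(x_2-p_2)+O(b^2),\qquad\lambda_\pm:=\frac{y_2}{a\mp y_1}\in\left[\frac{2b}{3a},\frac{4b}{a}\right].
\end{equation}
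Taking $p\in R_\pm(0)$ shows that $x_1=O(b)$. It also shows that $x_2\geq-6Aa$, since otherwise $\pm x_1\leq3Ab-10Ab/3+O(b^2)<0$ for both signs.

Let $t_*:=\sup_{x\in P'}x_2$. We claim that $T$ maps the strip
\[
\Sigma:=\{z\mid|z_1|\leq\sqrt b,\ -s/8\leq z_2\leq t_*-a\}
\]
into $Q$. Choose $x\in P'$ with $x_2\geq t_*-a/2$, and $p\in P_+\cap R_+(-s/4)$. Any $z\in\Sigma$ is within $O(\sqrt b)$ of the segment $[p,x]$, so \eqref{eq:out} holds if $Tz\notin Q$. For $q=x$ and $q=p$ its right side is $O(\sqrt b)$. As $x_2-z_2\geq a/2$ and $z_2-p_2\geq s/8$, we obtain $|e_2|=O(\sqrt b)$. Now take $q=q^\pm$, with the sign of $e_1$. Then \eqref{eq:out} becomes $|q_1|\leq a|q_1|+O(\sqrt b)$, which is false. This proves the claim.

For $x\in P'$, the rectangle
\[
\{z\mid|z_1-x_1|\leq Ab,\ 2Aa\leq z_2-x_2\leq3Aa\}
\]
has area $2A^2ab$, and it misses $P_+\cup P_-$ by \eqref{eq:wedge}. By (c) it is not contained in $\Sigma$. Since $x_1=O(b)$, $x_2\geq-6Aa$, and $8Aa<s/8$, this forces $x_2\geq t_*-4Aa$.

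Finally $R_\pm(t_*-a)\subset\Sigma$, so \eqref{eq:hit} and \eqref{eq:wedge} give
\[
\pm x_1\leq3Ab+8b+O(b^2)\leq12Ab.
\]
Hence $P'\subset[-12Ab,12Ab]\times[t_*-4Aa,t_*]$.
\end{proof}

The lemma can be iterated. Define
\[
\Phi(y):=\left(\frac a2y_1,\frac{3b}2+\frac b2y_2\right),\qquad\Psi(x):=\left(\frac b2x_1,\frac a2x_2\right).
\]
Then $\Phi(Q)=Q'$, and both maps have Jacobian $ab/4$. Since $48^2+8^2<50^2$, the conclusion implies that $\Phi^{-1}\circ T\circ\Psi$ satisfies (b) on $\Psi^{-1}(\Omega)$. This change of variables multiplies the constant in an inequality of type (a) by at most $a/b$.

The second lemma will supply (b) at the start of the iteration.

\begin{lemma}\label{lem:harm}
There is an absolute constant $C_0\geq15$ with the following property. Let $0<\ell\leq\delta\leq h\leq R/100$ and $\ell R^2\leq\delta^3$. Let $u$ be convex on $B_R$, and let $T$ be a measurable map on $B_R$ with $|T-\nabla u|\leq\ell$ and $|Tx-x|\leq h$ almost everywhere. Suppose
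\[
\sum_S\bigl||T^{-1}(S)|-|S|\bigr|\leq\delta^2,
\]
where $S$ runs over those half-open squares of a grid of mesh $\ell$ that lie in $B_{R/2}$. Then there is a harmonic $H:B_{R/5}\to\R^2$ with $|\nabla H|\leq C_0h/R$ and
\[
\left|Tx-x-H\left(\frac{x+Tx}2\right)\right|\leq C_0\delta\qquad\text{for a.e. }x\in B_{R/8}.
\]
\end{lemma}
\begin{proof}
All constants are absolute. Extend $u$ to $\R^2$ as the supremum of its supporting affine functions, and let $u^*$ be its Legendre transform. For $x\in B_R$ and $y\in\partial u(x)$ we have $|y-x|\leq2h$. Consequently, for $y,z\in B_{2R/3}$, the convex functions $u-\langle\cdot,y\rangle$ and $u+|\cdot-2z|^2/2$ increase outward across the circles of radius $3h$ about $y$ and $z$ respectively. Their minima are therefore attained, and only inside these circles. In particular $u^*$ is $R$-Lipschitz on $B_{2R/3}$.

Each $z\in\R^2$ can be written uniquely as $(x+y)/2$ with $y\in\partial u(x)$, namely with $x$ the minimizer of $u+|\cdot-2z|^2/2$. Put $F(z):=(y-x)/2$. The field $F$ is $1$-Lipschitz by monotonicity of $\partial u$, it is a gradient because the proximal map of $u$ is one, and $|F|\leq h$ on $B_{2R/3}$. The maps $y=z+F(z)$ and $x=z-F(z)$ have nonnegative Jacobians whose difference is $2\dv F$. For a Lipschitz function $\zeta$ supported in $B_{R/3}$, the area formula gives
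\[
2\int\zeta\dv F\,dz=\int_{B_{R/2}}\zeta\left(\frac{y+\nabla u^*(y)}2\right)dy-\int_{B_R}\zeta\left(\frac{x+\nabla u(x)}2\right)dx.
\]

Split the first integral over the squares $S$ and the second over the sets $T^{-1}(S)$. Let $m_S$ be the diameter of the image under $\partial u^*$ of the closed $\ell$-neighborhood of $S$. The values of the two integrands on $S$ and on $T^{-1}(S)$ lie in a common interval of length $C(\ell+m_S)\Lip\zeta$.

To sum the $m_S$, we use that every convex function $v$ satisfies
\[
\diam\partial v(B_t)\leq Ct^{-1}\Delta v(B_{4t}).
\]
Indeed, subtract a supporting affine function at $0$. The mean of $v$ on $\partial B_t$ is convex in $t$ and vanishes at $0$, so its value at $4t$ is at most $\Delta v(B_{4t})/(2\pi)$. Subharmonicity then bounds $v$ on $B_{2t}$, and hence $\partial v$ on $B_t$.

Applying this around each square yields $\sum_S\ell m_S\leq C\Delta u^*(B_{3R/5})\leq CR^2$. Therefore
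\begin{equation}\label{eq:div}
\left|\int\zeta\dv F\,dz\right|\leq C\delta^2\|\zeta\|_\infty+C\ell R^2\Lip\zeta.
\end{equation}

Let $0\leq\chi\leq1$ be supported in $B_{R/3}$ and equal to $1$ on $B_{R/4}$, with $\Lip\chi\leq C/R$. Let $V$ be the convolution of $\chi\dv F$ with $z/(2\pi|z|^2)$. Since $|\dv F|\leq2$, replacing this kernel by $z/(2\pi\max\{|z|,\delta\}^2)$ changes $V$ by at most $C\delta$. The new kernel is bounded by $1/\delta$ and is $C\delta^{-2}$-Lipschitz, so \eqref{eq:div} gives $|V|\leq C\delta$.

The field $H:=2(F-V)$ has zero curl and divergence on $B_{R/4}$. It is thus harmonic there, and bounded by $Ch$, which gives the gradient bound. Finally, at $z=(x+\nabla u(x))/2$ we have $\nabla u(x)-x=H(z)+2V(z)$, and replacing $\nabla u$ by $T$ costs at most $C\ell$.
\end{proof}

\section{Construction of the density}\label{sec:density}
Fix $\gamma:=\min\{\varepsilon/6,1/100\}$. From now on, constants may depend on $\gamma$ but never on $L$. We use the stereographic coordinate $x\in\R^2$, with polar angle $\theta$, in which the metric is $(1+|x|^2/4)^{-2}|dx|^2$. The \emph{poles} are $x=0$ and $x=\infty$. Integrals of the form $\int\rho\langle\nabla f,\nabla g\rangle$ are conformally invariant, so they may be computed in the plane.

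We start with the angular part of the density. Let $w(\theta)$ be smooth, positive, even, and $\pi$-periodic, with mean $1$. We require it to be nonincreasing on $[0,\pi/2]$ and constant on $[0,\pi/4]$, so that $1\leq w(0)\leq2$. Let $\Theta_0,\Theta_1,\ldots$ be an orthonormal basis of $L^2(\R/2\pi\mathbb Z,w\,d\theta)$ with
\[
-(w\Theta_j')'=\alpha_j^2w\Theta_j,\qquad0=\alpha_0<\alpha_1\leq\alpha_2\leq\cdots.
\]
A fixed test function that equals $1$ on $[-\pi/3,\pi/3]$ and changes sign under $\theta\mapsto\theta+\pi$ shows that $\alpha_1^2$ is at most an absolute multiple of $w(\pi/3)$. We fix $w$ so that
\[
\alpha:=\alpha_1\leq\gamma.
\]
If $\Theta(0)=0$, monotonicity of $w$ gives $w(\theta)\Theta(\theta)^2\leq\theta\int_0^{\pi/2}w\Theta'^2$ on $[0,\pi/2]$. Using this on all four quadrants, we see that functions vanishing at $0$ and $\pi$ have Rayleigh quotient at least $8/\pi^2$. By the min-max principle, $\alpha_2>1/2$.

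On $|\theta|<\pi/4$ the function $\Theta_1$ is a nonzero solution of $\Theta''=-\alpha^2\Theta$. Choose $\theta_0\in[0,\pi/8]$ with $\Theta_1(\theta_0)\Theta_1'(\theta_0)\neq0$, and let $z_0:=(\cos\theta_0,\sin\theta_0)$. On $z_0+B_{1/4}$ the weight $w$ is constant and the functions $|x|^{\pm\alpha}\Theta_1$ are harmonic. Their gradients at $z_0$ are linearly independent, so there is a unit vector $e$ with
\begin{equation}\label{eq:e}
\partial_e(|x|^{-\alpha}\Theta_1)(z_0)=0,\qquad\partial_e(|x|^{\alpha}\Theta_1)(z_0)\neq0.
\end{equation}
Let $\xi$ be a smooth probability density on $\R^2$, radial about $z_0$ and supported in $z_0+B_{1/40}$.

\begin{lemma}\label{lem:G}
There is a bounded smooth solution $G$ of $\dv(w\nabla G)=\partial_e\xi$ on $\R^2\setminus\{0\}$ such that
\begin{align*}
|\nabla^iG|&\leq C|x|^{-\alpha-i}&&\text{for }|x|\geq1,\ i=0,1,2,\\
|\nabla^iG|&\leq C|x|^{1/2-i}&&\text{for }|x|\leq1,\ i=1,2.
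\end{align*}
For $|x|\geq2$, its $\Theta_1$-coefficient is a nonzero multiple of $|x|^{-\alpha}$.
\end{lemma}
\begin{proof}
Write $G=\sum_jG_j(t)\Theta_j(\theta)$ with $t=\log|x|$. The equation becomes
\[
G_j''-\alpha_j^2G_j=m_j,\qquad m_j(t):=|x|^2\int_0^{2\pi}\Theta_j\,\partial_e\xi\,d\theta.
\]
Since $\int m_0\,dt=0$, we can take $G_0$ to be zero for $|x|\geq2$ and constant for $|x|\leq1/2$. For $j\geq1$ let $G_j$ be the convolution of $m_j$ with $-\exp(-\alpha_j|t|)/(2\alpha_j)$.

Integration by parts and the mean value property give
\[
G_1=\frac{|x|^{\mp\alpha}}{2\alpha}\,\partial_e(|x|^{\pm\alpha}\Theta_1)(z_0),
\]
with the upper signs for $|x|\geq2$ and the lower signs for $|x|\leq1/2$. By \eqref{eq:e}, this is nonzero in the first region and zero in the second. Thus, in the $L^2$ norm on circles, $G=O(|x|^{-\alpha})$ at infinity and $G$ is a constant plus $O(|x|^{\alpha_2})$ at $0$. Interior elliptic estimates on dyadic annuli give the pointwise bounds.
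\end{proof}

We now define the patterns. Take $A:=C_0$ in Lemma~\ref{lem:step}, which determines $K$ and $a$. Fix $b$ so small that the lemma applies and
\begin{equation}\label{eq:b}
a/2\geq(ab/4)^\gamma.
\end{equation}
Let $\eta\geq0$ be smooth, supported in $E_+\cup E_-$, with integral $1$ over each of these discs. Let $0\leq\chi\leq1$ be smooth, supported in $2Q$, and equal to $1$ on $Q$. Let $\chi'$ be a smooth probability density supported in $2Q\setminus Q$. For large $k$ put
\begin{gather*}
r_k:=2^{-k},\qquad\delta_k:=r_k^{1+16\gamma},\qquad U_k:=r_kz_0+2\delta_kQ,\\
f_k:=1-(1-ab)\chi+\sum_{j=0}^k\eta\circ\Phi^{-j}+c_k\chi'.
\end{gather*}
Here $c_k$ is chosen so that $f_k((x-r_kz_0)/\delta_k)-1$ has zero integral against $\sigma$. For large $k$ this gives $1\leq c_k\leq17$ and $\int|f_k-1|\,dx\leq33$.

The terms of the sum have disjoint supports, so $f_k$ is bounded above and away from zero uniformly in $k$. Its derivatives of any fixed order are bounded by $C^k$. Summing a geometric series, we have for $0\leq j\leq k$
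\begin{equation}\label{eq:mass}
\int_{E_\pm}f_k\circ\Phi^j\,dx\geq1,\qquad3ab\leq\int_{E_0}f_k\circ\Phi^j\,dx\leq5ab.
\end{equation}

Let $k_1$ be a large integer, to be fixed in the proof of Proposition~\ref{prop:disp}. In particular we require $U_k\subset r_k(z_0+B_{1/8})$ for $k\geq k_1$. Define $\mu:=\rho\sigma$, where
\[
\rho(x):=\begin{cases}w(0)f_k\bigl((x-r_kz_0)/\delta_k\bigr),&\text{if }x\in U_k\text{ for some }k\geq k_1,\\w(\theta),&\text{otherwise.}\end{cases}
\]
Then $\rho$ is smooth away from the poles, and $\mu\in\mathcal A_\Lambda$ for some $\Lambda$ independent of $k_1$.

\section{Existence of long cells on the sphere}
We need two known estimates. The first is established in the proofs of \cite[Theorems 1.2 and 1.3]{KT} by means of \cite[Theorem 1.2]{JR}. The constant depends on the measure only through a lower bound for the mass of balls, so the proofs apply to all of $\mathcal A_\Lambda$.

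\begin{theorem}[\cite{JR,KT}]\label{thm:KT}
For $\mu\in\mathcal A_\Lambda$ and any distinct sites, the optimal map satisfies
\[
\sup_xd(x,Tx)\leq C_\Lambda\mk_2(\mu,\nu_{\vec\omega})^{1/2}.
\]
\end{theorem}

The second is the matching bound for $L\geq2$ independent sites with law $\mu\in\mathcal A_\Lambda$:
\begin{equation}\label{eq:AKT}
\mathbb E\bigl(\mk_2(\mu,\nu_{\vec\omega})^2\bigr)\leq C_\Lambda\frac{\log L}L.
\end{equation}
We recall the heat flow argument of \cite{AST}, to make clear that no smoothness is needed. The heat semigroup $P_t$ moves any measure by at most $C\sqrt t$ in $\mk_2$, and $P_t\mu\geq\sigma/\Lambda$. Peyre's inequality \cite{Pe} states that $\mk_2(\mu',\nu')\leq2\|\mu'-\nu'\|_{\dot H^{-1}(\mu')}$. Together with the addition theorem for spherical harmonics, it gives
\[
\mathbb E\bigl(\mk_2(P_t\mu,P_t\nu_{\vec\omega})^2\bigr)\leq\frac{4\Lambda}L\sum_{j\geq1}\frac{2j+1}{j(j+1)}\exp(-2tj(j+1)).
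\]
Taking $t=1/L$ proves \eqref{eq:AKT}.

Now let $\mu$ be the measure of Section~\ref{sec:density}. For large $L$, choose $k$ with $L^{-1/4+\gamma}\leq r_k<2L^{-1/4+\gamma}$, and write
\[
r:=r_k,\qquad\delta:=\delta_k,\qquad h:=L^{-1/4}\log L,\qquad\xi_r(x):=r^{-2}\xi(x/r).
\]
Note that
\begin{equation}\label{eq:delta}
L^{-1/4-3\gamma}\leq\delta\leq L^{-1/4-2\gamma}.
\end{equation}
By \eqref{eq:AKT}, with high probability $\mk_2(\mu,\nu_{\vec\omega})\leq L^{-1/2}\log L$. We work on this event throughout. By Theorem~\ref{thm:KT} and the comparability of the two costs,
\begin{equation}\label{eq:good}
\int d(x,Tx)^2\,d\mu\leq C\frac{(\log L)^2}L\leq h^4,\qquad\sup_xd(x,Tx)\leq h.
\end{equation}

Near the origin, $c(x,y)$ is smooth, invariant under $(x,y)\mapsto(-x,-y)$, and has quadratic part $|x-y|^2/2$. Hence
\begin{equation}\label{eq:flat}
\bigl|\nabla^i\bigl(c(x,y)-\tfrac12|x-y|^2\bigr)\bigr|\leq Cr^{4-i}\qquad\text{for }|x|,|y|\leq2r,\ i=1,2.
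\end{equation}

The next proposition shows that the mean displacement around $U_k$ is much larger than $\delta$.

\begin{proposition}\label{prop:disp}
If $k_1$ is sufficiently large, then with high probability
\[
\left|\int\xi_r(x)(Tx-x)\,dx\right|\geq L^{-\frac14-\frac32\gamma}.
\]
\end{proposition}
\begin{proof}
We construct a test function for the relation $T_\sharp\mu=\nu_{\vec\omega}$. Put $g_0(x):=r^{-\alpha}G(x/r)$. By Lemma~\ref{lem:G},
\begin{equation}\label{eq:g0}
|g_0|+|x||\nabla g_0|\leq C|x|^{-\alpha},
\end{equation}
so $g_0$ is bounded in $L^3(\sigma)$. On $1\leq|x|\leq2$ its $\Theta_1$-coefficient is nonzero and independent of $L$. Its distance from the constants in $L^2(\sigma)$ is therefore at least some $c_0>0$. None of these bounds depends on $k_1$.

We correct $g_0$ for the largest patterns. Let $k_2:=\lfloor\sqrt{\log L}\rfloor$, and define $\rho^\flat$ as we defined $\rho$, but using only the squares $U_i$ with $k_1\leq i\leq k_2$. Let $v\in H^1(\S^2)$ be the solution with mean zero of
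\[
\dv(\rho^\flat\nabla v)=\dv\bigl((w-\rho^\flat)\nabla g_0\bigr).
\]
By \eqref{eq:g0} we have $\|\nabla g_0\|_{L^2(U_i)}\leq Cr_i^{15\gamma}$, so the energy estimate gives $\|\nabla v\|_{L^2}\leq C\Lambda^2r_{k_1}^{15\gamma}$. By the Sobolev inequality we can fix $k_1$, independently of $L$, so that $\|\nabla v\|_{L^2}\leq1$ and $\|v\|_{L^3(\sigma)}\leq c_0/2$.

Under $\mu$, the function $g:=g_0+v$ then has bounded third moment and variance bounded away from zero. By the Berry--Esseen theorem, with high probability
\begin{equation}\label{eq:clt}
\left|\int(g(Tx)-g(x))\,d\mu\right|=\left|\int g\,d(\nu_{\vec\omega}-\mu)\right|\geq\frac{L^{-1/2}}{\log L}.
\end{equation}

We next linearize the left side. Let $s$ denote the distance to the nearer pole, and take derivatives on the sphere. Where $s\geq r_{k_2}/8$, interior Schauder estimates on balls of radius $C^{-k_2}$ give $|\nabla v|+|\nabla^2v|\leq C^{k_2}$, after enlarging $C$. Where $s<r_{k_2}/4$, the function $v$ is a finite energy solution of $\dv(w\nabla v)=0$, so separation of variables gives decay with exponent $\alpha$ at each pole. Combining this with Lemma~\ref{lem:G}, we obtain for $i=1,2$
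\[
|\nabla^ig|\leq Cs^{-i}M(s),\qquad M(s):=r^{-\alpha}(s/r)^{1/2}+C^{k_2}s^\alpha.
\]

On the cells, $|\nabla\phi|\leq d(x,Tx)$ and $\exp_x^{-1}(Tx)=-\nabla\phi(x)+O(d(x,Tx)^3)$. Where $s\geq2h$, Taylor's formula along the geodesic from $x$ to $Tx$ therefore gives
\[
|g(Tx)-g(x)+\langle\nabla g,\nabla\phi\rangle|\leq Ch^{-2}M(h)\,d(x,Tx)^2.
\]
On each polar cap of radius $3h$, the oscillation of $g$ is at most $CM(h)$, and the integral of $|\nabla g|$ is at most $ChM(h)$. By \eqref{eq:good},
\begin{equation}\label{eq:lin}
\int|g(Tx)-g(x)+\langle\nabla g,\nabla\phi\rangle|\,d\mu\leq Ch^2M(h)\leq L^{-\frac12-\frac\alpha4+o(1)}.
\end{equation}
In the last step we used $\alpha\leq\gamma$ and $C^{k_2}=L^{o(1)}$.

It remains to evaluate the linear term. For $i>k_2$ the function $v$ is harmonic on $r_i(z_0+B_{1/4})$, so $|\nabla v|\leq C/r_i$ on $U_i$. Thus $\|\nabla g\|_{L^2(U_i)}\leq Cr_i^{15\gamma}$, and \eqref{eq:good} gives
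\begin{equation}\label{eq:small}
\left|\int(\rho-\rho^\flat)\langle\nabla g,\nabla\phi\rangle\,d\sigma\right|\leq Cr_{k_2}^{15\gamma}L^{-1/2}\log L=o\left(\frac{L^{-1/2}}{\log L}\right).
\end{equation}
By the equations for $v$ and $G$,
\[
4\pi\int_{\S^2}\rho^\flat\langle\nabla g,\nabla\phi\rangle\,d\sigma=\int_{\R^2}w\langle\nabla g_0,\nabla\phi\rangle\,dx=r^{1-\alpha}\int_{\R^2}\xi_r\,\partial_e\phi\,dx.
\]
There are no boundary terms at the poles, by Lemma~\ref{lem:G}. Combining this with \eqref{eq:clt}, \eqref{eq:lin}, and \eqref{eq:small} yields
\[
\left|\int\xi_r\,\partial_e\phi\,dx\right|\geq\frac{r^{\alpha-1}L^{-1/2}}{\log L}\geq L^{-\frac14-\frac54\gamma-o(1)}.
\]
By \eqref{eq:flat}, the Euclidean gradient of $\phi$ on the support of $\xi_r$ is $x-Tx+O(r^3)$. The proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B:=rz_0+B_{r/4}$ and $Q_0:=rz_0+\delta Q$. By \eqref{eq:good}, $|Tx-x|\leq2h$ whenever $x$ or $Tx$ lies in $B$. Note that $h=o(r)$.

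\emph{Step 1: the preimage of $Q_0$ is small.}
By \eqref{eq:flat}, for a suitable $C$ the function
\[
u(x):=\tfrac12|x|^2-\phi(x)+Cr^2|x|^2
\]
is a maximum of convex functions on $B$, and $\nabla u=T+O(r^3)$ almost everywhere.

Let $p$ be the Lebesgue density of $\mu$, and put $\kappa:=w(0)/(4\pi)$. Then $p=\kappa(1+O(r^2))$ on $B\setminus U_k$, and
\[
\int_B|p-\kappa|\,dx\leq(33+o(1))\kappa\delta^2.
\]
Let $S$ run over the grid squares of mesh $\ell:=L^{-3/8}$ contained in $rz_0+B_{r/8}$. By \eqref{eq:delta} and $\gamma\leq1/100$,
\[
\mathbb E\sum_S|\nu_{\vec\omega}(S)-\mu(S)|\leq\sum_S\sqrt{\mu(S)/L}\leq\frac{Cr^2}{\ell\sqrt L}=o(\delta^2).
\]
The sets $T^{-1}(S)$ are disjoint subsets of $B$ with $\mu(T^{-1}(S))=\nu_{\vec\omega}(S)$. Hence with high probability
\[
\sum_S\bigl||T^{-1}(S)|-|S|\bigr|\leq\frac2\kappa\int_B|p-\kappa|\,dx+\frac1\kappa\sum_S|\nu_{\vec\omega}(S)-\mu(S)|\leq100\delta^2.
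\]

Since $r^3=o(\ell)$ and $\ell r^2=o(\delta^3)$, Lemma~\ref{lem:harm} applies on $B$, with $10\delta$ and $2h$ in place of $\delta$ and $h$. We obtain a harmonic $H$ with $|\nabla H|\leq Ch/r=o(1)$ and
\begin{equation}\label{eq:H}
\left|Tx-x-H\left(\frac{x+Tx}2\right)\right|\leq10C_0\delta\qquad\text{for }|x-rz_0|<r/32.
\end{equation}
By continuity this holds at every such point of the open cells. For $x,x'\in T^{-1}(Q_0)$ it gives $|x-x'|\leq(3+20C_0)\delta+o(1)(|x-x'|+\delta)$. As $K=50C_0$, the Euclidean diameter satisfies
\begin{equation}\label{eq:start}
\diam T^{-1}(Q_0)\leq K\delta.
\end{equation}

\emph{Step 2: this preimage misses the pattern.}
Integrate \eqref{eq:H} against $\xi_r$. By the mean value property, the gradient bound, and \eqref{eq:good},
\begin{align*}
\left|H(rz_0)-\int\xi_r(x)(Tx-x)\,dx\right|&\leq C\delta+\frac{Ch}r\int\xi_r(x)|Tx-x|\,dx\\
&\leq C\delta+\frac{Ch\log L}{r^2\sqrt L}\leq L^{-\frac14-2\gamma+o(1)}.
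\end{align*}
By Proposition~\ref{prop:disp}, with high probability $|H(rz_0)|\geq\frac12L^{-1/4-3\gamma/2}$.

If some $x\in U_k$ had $Tx\in Q_0$, then \eqref{eq:H} would give $|H(rz_0)|\leq C\delta$, which is impossible by \eqref{eq:delta}. Hence $T^{-1}(Q_0)\subset B\setminus U_k$, and uniformly over Borel sets $E\subset Q_0$,
\begin{equation}\label{eq:area}
|T^{-1}(E)|=(1+o(1))\kappa^{-1}\nu_{\vec\omega}(E).
\end{equation}

\emph{Step 3: iteration.}
Let $J$ be the largest integer with
\[
\delta^2(ab/4)^J\geq L^{-1+\gamma}.
\]
Then $0\leq J\leq k$, because $ab/4\leq2^{-5}$ and $2^{5k}\geq L$. Put $T_0(x):=(T(\delta x)-rz_0)/\delta$ on $\delta^{-1}B$, and $T_j:=\Phi^{-j}\circ T_0\circ\Psi^j$. We check the hypotheses of Lemma~\ref{lem:step} for $T_j$ with $0\leq j\leq J$.

The definition of the cells gives $c(x,Tx)+c(x',Tx')\leq c(x,Tx')+c(x',Tx)$. By \eqref{eq:flat}, it follows that on $B$
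\[
\langle x-x',Tx-Tx'\rangle\geq-Cr^2|x-x'||Tx-Tx'|.
\]
Thus $T_j$ satisfies the same inequality with constant $Cr^2(a/b)^j\leq Cr^2\delta^2L=o(1)$. This gives (a) for large $L$.

For $E\in\{E_+,E_-,E_0\}$, the set $rz_0+\delta\Phi^j(E)$ has $\mu$-measure
\[
(1+o(1))\kappa\delta^2(ab/4)^j\int_Ef_k\circ\Phi^j\,dx,
\]
which is at least a constant times $L^{-1+\gamma}$ by \eqref{eq:mass}. By Chernoff's inequality, with high probability all these $O(\log L)$ sets have $\nu_{\vec\omega}$-measure within a factor $2$ of their $\mu$-measure. By \eqref{eq:area}, $|T_j^{-1}(E)|$ is then within a factor $3$ of $\int_Ef_k\circ\Phi^j\,dx$. Since $A\geq15$, \eqref{eq:mass} gives (c).

Condition (b) holds for $T_0$ by \eqref{eq:start} and $h=o(r)$. By Lemma~\ref{lem:step} and induction, it holds for all $j\leq J$.

It follows that the preimage under $T$ of $rz_0+\delta\Phi^J(Q)$ lies in a vertical strip of width $K\delta(b/2)^J$. By (c) this preimage contains a cell $D_l$, and $|D_l|\geq1/L$ by \eqref{eq:area}. Dividing area by width, we find that the Euclidean diameter of $D_l$ is at least
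\[
\frac1{LK\delta(b/2)^J}=\frac{\delta(a/2)^J}{KL\delta^2(ab/4)^J}\geq\frac{ab}{4K}\,\delta(a/2)^JL^{-\gamma}.
\]
By \eqref{eq:b}, $(a/2)^J\geq(ab/4)^{\gamma J}\geq L^{-\gamma}$. Euclidean and spherical distances are comparable on $B$, so \eqref{eq:delta} gives
\[
\diam(D_l)\geq C^{-1}L^{-\frac14-5\gamma}\geq L^{-\frac14-\varepsilon}
\]
for large $L$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Keep $k$, $r$, and $\delta$ as above. For large $L$, let $\mu_L$ have density $f_k((x-rz_0)/\delta)$ with respect to $\sigma$. It agrees with $\sigma$ outside $U_k$, which has area $O(\delta^2)=o(L^{-1/2})$. The two measures give $U_k$ the same mass, so $\mk_2(\sigma,\mu_L)\leq C\delta^2$. By \eqref{eq:AKT}, with high probability $\mk_2(\sigma,\nu_{\vec\omega})\leq L^{-1/2}\log L$. Hence \eqref{eq:good} holds for the optimal map from $\sigma$.

We repeat the preceding proof with $\kappa=1/(4\pi)$, using $\sigma$ to measure preimages and $\mu_L$ for the expected numbers of sites. Both Lebesgue densities are within $(33+o(1))\kappa\delta^2$ of $\kappa$ in $L^1(B)$, so Step 1 gives \eqref{eq:start}. Step 2 is not needed, because $\sigma$ has density $\kappa(1+O(r^2))$ on all of $B$, which gives \eqref{eq:area} directly. Step 3 is unchanged.
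\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{thm:KT} and the triangle inequality give \eqref{eq:KT}. The upper bound then follows from \eqref{eq:AKT} and Jensen's inequality. For the second assertion, apply Theorem~\ref{thm:main} with $\varepsilon<\beta-1/4$.
\end{proof}

\end{document}
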